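# Long Steps for the Frank-Wolfe Method over Strongly-Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Garber and Hazan proved that the Frank-Wolfe (FW) method minimizes a smooth and strongly convex function over a strongly convex set at the rate $1/t^2$. This rate is now known to be tight for short steps and for exact line search, even in the plane. The faster methods found since then abandon the FW update.

We keep the update and the assumptions, and change only the step sizes. We give a rule under which the error in dimension $n$ is $O(\exp(-ct^{1/n}))$, so that FW converges faster than every power of $1/t$ on every instance and from every starting point. A second rule has error $O(t^{-2}\exp(-(\ln t)^\theta))$ for every $\theta<1$, in any norm and with constants independent of the dimension. For quadratic objectives, a schedule that depends only on the horizon attains the dimension-free best-iterate rate $t^{-2.54}$. The first result extends to uniformly convex sets, and thus to all $\ell_p$ balls with $1<p<\infty$.

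## 1 Introduction

An iteration of the Frank-Wolfe method [11] computes a gradient, minimizes the corresponding linear function over the feasible set, and moves part of the way towards the minimizer. It needs no projections, and its only free parameter is the step size. On general convex sets the error after $t$ iterations is of order $1/t$. Garber and Hazan [12] improved this to $1/t^2$ when both the objective and the set are strongly convex, and asked whether FW can reach error $\epsilon$ in $O(\log(1/\epsilon))$ iterations in that setting.

For the usual step sizes the answer is negative [15]. Even re-optimizing over all previous oracle answers does not beat $1/t^2$ in high dimension [22]. This suggests that the FW direction itself is the obstacle. Is there any step-size rule that does better on all instances?

We show that there is. In each fixed dimension $n$, a suitable rule reaches error $\epsilon$ in $O(\log^n(1/\epsilon))$ iterations, where the short-step rule may need order $\epsilon^{-1/2}$. A second rule improves on $1/t^2$ uniformly over all dimensions and norms, by a factor larger than any power of $\log t$. Both rules are deterministic, need no horizon, control the last iterate, and make one first-order call and one linear optimization per iteration. Both spend most iterations finding a point at which the FW direction is unusually good, and then take a long step.

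### 1.1 Related Work

Levitin and Polyak [18] proved linear convergence over strongly convex sets when the gradient is bounded away from zero. The bound of [12] removes this condition. It was extended to uniformly convex sets by Kerdreux, d'Aspremont and Pokutta [17], and to open-loop steps by Wirth, Kerdreux and Pokutta [24]. Halbey et al. [15] proved the matching $\Omega(1/t^2)$ bound for short steps and exact line search on a disc. They also observed that two specially chosen steps solve their particular instance. We know of no earlier step-size rule that improves on $1/t^2$ over the whole class.

More is known when the oracle may be queried in arbitrary directions. In Euclidean space, Pokutta [22] proved that the optimal dimension-free rate is then $t^{-4}$, using projected gradient descent with approximate projections. Grimmer and Liu [13] gave related lower bounds and a method for perfectly conditioned objectives. If dependence on the dimension is allowed, the ellipsoid method needs only $\mathrm{poly}(n,\log(1/\epsilon))$ calls [14]. We do not improve these unrestricted oracle bounds. Our results concern the FW iteration, which is the subject of [12]. The lower bound in [22] shows that the constants in our first result must depend on $n$.

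Our constructions draw on work about gradient descent. Altschuler and Parrilo [1] accelerated it by recursively placing a long step between shorter schedules. We borrow this pattern in Section 4 and apply their theorem in Section 5.1. Davis, Drusvyatskiy and Jiang [10] alternate short steps towards a "ravine" with long steps along it, and obtain nearly linear local convergence under fourth-order growth. Section 3 follows the same intuition, without a smooth ravine to rely on. We also use Bach's view of FW as mirror descent on the dual problem [2], and the mean-width argument for self-contracted curves [21, 9].

Table 1 compares the results.

| Reference | Method | Objective | Rate | Dimension |
|---|---|---|---|---|
| [12] | FW, short steps | strongly convex | $O(t^{-2})$ | any |
| [15] | FW, short steps or line search | quadratic | $\Omega(t^{-2})$ | $n\ge2$ |
| [22] | fully corrective FW | strongly convex | $\Omega(t^{-2})$ | large |
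| [22] | arbitrary oracle queries | strongly convex | $\Theta(t^{-4})$ | any |
| Theorem 2 | FW, adaptive steps | strongly convex | $O(e^{-ct^{1/n}})$ | fixed |
| Theorem 3 | FW, adaptive steps | strongly convex | $O(t^{-2}e^{-(\ln t)^\theta})$ | any |
| Theorem 4 | FW, preset steps, best iterate | quadratic | $O(t^{-2.54})$ | any |

*Table 1. Rates over strongly convex sets. All objectives are smooth and strongly convex. "Any" means that the bound is uniform in the dimension.*

## 2 Preliminaries

### 2.1 Smoothness and Strong Convexity

Let $\mathbf E$ be a real vector space of dimension $n$, with dual norms $\|\cdot\|$ and $\|\cdot\|_*$. Let $\mathcal K\subset\mathbf E$ be compact and convex, with more than one point. For a differentiable convex $f:\mathbf E\to\mathbb R$, write
$$B(x,w)=f(x)-f(w)-\nabla f(w)\cdot(x-w).$$

**Definition 1.** The function $f$ is $\alpha_f$-strongly convex and $\beta_f$-smooth over $\mathcal K$ if
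$$\tfrac{\alpha_f}2\|x-w\|^2\le B(x,w)\le\tfrac{\beta_f}2\|x-w\|^2\qquad\text{for all }x,w\in\mathcal K.$$

**Definition 2.** The set $\mathcal K$ is $\alpha_{\mathcal K}$-strongly convex if, for all $x,y\in\mathcal K$ and $\gamma\in[0,1]$, it contains the ball with center $\gamma x+(1-\gamma)y$ and radius $\gamma(1-\gamma)\frac{\alpha_{\mathcal K}}2\|x-y\|^2$.

These are the assumptions of [12], and we make them throughout. We write $x^*$ for the minimizer of $f$ over $\mathcal K$, and set
$$\kappa=\beta_f/\alpha_f,\qquad \Lambda=\beta_f/\alpha_{\mathcal K}^2.$$

### 2.2 The Frank-Wolfe Algorithm

Let $p(x)\in\arg\min_{y\in\mathcal K}\nabla f(x)\cdot y$ be the oracle's answer at $x$, and let $v(x)=p(x)-x$.

> **Algorithm 1 (Frank-Wolfe).** Start from any $x_0\in\mathcal K$. For $t=0,1,\dots$:
> 1. Compute $p_t=p(x_t)$.
> 2. Choose $\eta_t\in[0,1]$.
> 3. Set $x_{t+1}=x_t+\eta_t(p_t-x_t)$.

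A *step-size rule* computes $\eta_t$ from the norm, the constants $\alpha_f,\beta_f,\alpha_{\mathcal K}$, and the values $x_i,f(x_i),\nabla f(x_i),p_i$ for $i\le t$. It has no other access to $f$ or $\mathcal K$. We write $h_t=f(x_t)-f(x^*)$.

The *short-step* rule minimizes the quadratic upper bound given by smoothness. Since $\mathcal K$ has diameter at most $4/\alpha_{\mathcal K}$ (see Section 3.1), the known guarantee reads as follows.

**Theorem 1 (Garber and Hazan [12]).** With short steps, $h_t\le 2304\,\kappa\Lambda/(t+2)^2$ for all $t\ge1$.

### 2.3 Our Results

**Theorem 2.** There are a step-size rule and constants $C,c>0$, depending only on $n$ and $\kappa$, such that for all $t\ge1$,
$$h_t\le C\Lambda\exp(-c\,t^{1/n}).$$

**Theorem 3.** There is a step-size rule with the following property. For every $\theta\in(0,1)$ there is a constant $C$, depending only on $\kappa$ and $\theta$, such that for all $t\ge1$,
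$$h_t\le \frac{C\Lambda}{t^2}\exp\big(-(\ln t)^\theta\big).$$

**Theorem 4.** For every $T\ge2$ there are step sizes $\eta_0,\dots,\eta_{T-1}$, depending only on $T$, such that whenever $f$ is also quadratic,
$$\min_{t\le T}h_t\le C\kappa\Lambda\Big(\frac{\ln T}{T}\Big)^{2\log_2(1+\sqrt2)}.$$
Here $C$ is absolute, and $2\log_2(1+\sqrt2)>2.54$.

The constants in Theorems 2 and 3 are very poor, and we do not propose these two rules for practical use. Unlike the short-step rule, they also use $\alpha_f$ and $\alpha_{\mathcal K}$.

## 3 Proof of Theorem 2

FW is slow when it zigzags: its directions stay close to a subspace $V$ and nearly cancel, while the useful direction is transversal to $V$. If we repeatedly halve the step length, the zigzag is trapped in smaller and smaller regions. The direction is a Lipschitz function of the iterate, so after logarithmically many halvings it must turn away from $V$. At that moment a long step is useful. The zigzag inside $V$ may contain zigzags of lower dimension, so the procedure is recursive, and each dimension costs one logarithmic factor.

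### 3.1 Basic Inequalities

This subsection holds in any norm and is also used in later sections.

Replacing $\mathcal K$ by $\alpha_{\mathcal K}\mathcal K$ and $f$ by $\Lambda^{-1}f(\cdot/\alpha_{\mathcal K})$, we may assume that
$$\beta_f=\alpha_{\mathcal K}=\Lambda=1,\qquad \alpha_f=1/\kappa.$$
If $\mathcal K$ has diameter $D$, it contains a ball of radius $D^2/8$. Hence it has nonempty interior and $D\le4$.

We measure progress by
$$\psi(x)=-f(x)-\nabla f(x)\cdot v(x),$$
which is minus the usual FW lower bound on $f(x^*)$. We will use the three-point identity [7]
$$B(y,w)=B(x,w)+B(y,x)-(y-x)\cdot(\nabla f(w)-\nabla f(x)).\tag{1}$$
The following standard facts are proved in Appendix A.

**Lemma 1.** Let $x,w\in\mathcal K$ and $\epsilon\in(0,1]$.

- (a) $\|\nabla f(x)-\nabla f(w)\|_*\le2\|x-w\|$.
- (b) $\nabla f(x)\cdot(w-p(x))\ge\frac12\|\nabla f(x)\|_*\|w-p(x)\|^2$. If $\|\nabla f(x)\|_*\ge\epsilon$, then $\|v(x)-v(w)\|\le5\|x-w\|/\epsilon$.
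- (c) $\psi(x)-\psi(w)+B(x,w)\le v(x)\cdot(\nabla f(w)-\nabla f(x))$.
- (d) $\psi(x)-\psi(x^*)\ge B(x^*,x)$, and $\|x-x^*\|\le\kappa\min\{\|\nabla f(x)\|_*,\,4\|v(x)\|\}$.

By (1) and (c), a step $x'=x+\eta v(x)$ satisfies, for every $w\in\mathcal K$,
$$B(x',w)\le B(x,w)-\eta\,(\psi(x)-\psi(w))+B(x',x).\tag{2}$$

One case of Theorems 2 and 3 is immediate. If $\|\nabla f(x_0)\|_*\ge16$, then $\|\nabla f\|_*\ge8$ on $\mathcal K$. The gap $g_t=-\nabla f(x_t)\cdot v(x_t)$ is at least $h_t$ by convexity, and at least $4\|v(x_t)\|^2$ by (b). With $\eta_t=1$ we get
$$h_{t+1}\le h_t-g_t+\tfrac12\|v(x_t)\|^2\le\min\{8,\,h_t/8\}.$$
In proving these two theorems we may therefore assume that $\|\nabla f\|_*\le24$ on $\mathcal K$.

### 3.2 Strides

In the rest of Section 3, "constant" means a number depending only on $n$ and $\kappa$. By John's theorem there is a Euclidean norm with $|\cdot|\le\|\cdot\|\le\sqrt n|\cdot|$. Our assumptions hold in this norm with parameters $\alpha_f$, $n\beta_f$ and $\alpha_{\mathcal K}/\sqrt n$. We make this change before applying Section 3.1, so that the norm is $|\cdot|$.

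A *run* is a sequence of consecutive iterations. Its *length* is $\sum|x_{t+1}-x_t|$, its *energy* is $\sum|x_{t+1}-x_t|^2$, and its *displacement* is the distance between its endpoints.

Consider a run from $x$ to $x'$ with energy at most $e$. If $\psi\ge\psi(w)$ at all its points, then summing (2) gives
$$B(x',w)\le B(x,w)+e/2,\qquad\text{and so}\qquad|x'-w|^2\le\kappa\,(|x-w|^2+e).\tag{3}$$

We first show that runs of small energy cannot wander like a random walk. Call a sequence $y_0,\dots,y_M$ *$\Gamma$-retreating* if
$$\operatorname{dist}\big(y_i,\operatorname{conv}\{y_j,\dots,y_M\}\big)\ge|y_i-y_j|/\Gamma\qquad\text{for all }i<j.$$
The next lemma is proved in Appendix B.

**Lemma 2.** For all $n\ge0$, $\Gamma\ge1$ and $\tau>0$ there is a number $A(n,\Gamma,\tau)$ such that, for $R\ge1$, every $\Gamma$-retreating sequence in $\mathbb R^n$ with pairwise distances in $[1,R]$ has at most $A(n,\Gamma,\tau)R^{1+\tau}$ terms.

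Fix an integer $q\ge2$ with $q^3>A(n,8\kappa,\frac13)(512\kappa^2q^2)^{4/3}$, and let $\theta_0=1/(512\kappa^3q^3)$. An *$s$-stride* is a run with displacement at least $s$ and energy at most $\theta_0s^2$.

**Lemma 3.** If $m$ is a power of $q$, then $m^3$ consecutive $s$-strides have total displacement at least $m^2s$.

*Proof.* It suffices to treat $m=q$. Indeed, $q^3$ consecutive $s$-strides then form a $q^2s$-stride, and we can iterate.

Let $M=q^3$, and let $a_0,\dots,a_M$ be the endpoints of the strides. The total energy is at most $e=s^2/(512\kappa^3)$. Let $w_i$ be the earliest point minimizing $\psi$ over the first $i$ strides, with $w_0=a_0$. Put $y_i=\nabla f(w_i)$.

Applying (3) to the run from $w_i$ to $a_i$ gives $|a_i-w_i|\le\sqrt{\kappa e}\le s/4$. Hence $|w_{i+1}-w_i|\ge s/2$.

For $i<j\le l$, apply (3) to the run from $w_i$ to $w_j$, with $w=w_l$. Together with (1), this gives
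$$(w_j-w_i)\cdot(y_l-y_i)\ge\frac{|w_j-w_i|^2}{2\kappa}-\frac e2\ge\frac{|w_j-w_i|^2}{4\kappa},\tag{4}$$
where the last inequality holds whenever $|w_j-w_i|\ge s/(16\kappa)$. Taking $j=i+1$ shows that $|y_l-y_i|\ge s/(8\kappa)$ for all $l>i$. By Lemma 1(a), $|w_l-w_i|\ge s/(16\kappa)$. So (4) holds for all $i<j\le l$, and
$$\operatorname{dist}\big(y_i,\operatorname{conv}\{y_j,\dots,y_M\}\big)\ge\frac{|w_j-w_i|}{4\kappa}\ge\frac{|y_j-y_i|}{8\kappa}.$$
Thus $(y_i)$ is $8\kappa$-retreating.

Suppose that $|a_M-a_0|<q^2s$. Then $|y_j-y_0|\le8\kappa|y_M-y_0|\le32\kappa q^2s$ for all $j$. The pairwise distances therefore lie in $[s/(8\kappa),\,64\kappa q^2s]$. After rescaling, Lemma 2 contradicts the choice of $q$. ∎

### 3.3 Leaving a Subspace

Fix $\epsilon\in(0,1]$ and put $L=1+\log_2(1/\epsilon)$. Call $x$ *active* if $|v(x)|\ge\epsilon$ and $|\nabla f(x)|\ge\epsilon$. All procedures below are *halted*, together with their callers, as soon as the current point is not active.

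At an active point let $u(x)=v(x)/|v(x)|$. A *move of length* $b\le\epsilon$ is the FW step with $\eta=b/|v(x)|\le1$. For active $x,w$, Lemma 1(b) gives
$$|u(x)-u(w)|\le\frac{2|v(x)-v(w)|}{|v(x)|}\le\frac{10|x-w|}{\epsilon^2}.\tag{5}$$

A run *$\delta$-surrounds* a subspace $V$ if, for every unit $z\in V$, one of its moves has a direction $u$ with $u\cdot z\le-\delta$.

**Lemma 4.** There are constants $c_k,\delta_k\in(0,1]$ and $A_k\ge1$, and two procedures for each $k$-dimensional subspace $V$, with the following properties.

**(E$_k$)** Let $0\le k\le n$, $0<\rho\le\epsilon$ and $\theta\in(0,1]$. The procedure $\mathrm{Escape}_k(V,\rho,\theta)$ makes at most $C_\theta L^k$ moves, with length at most $C_\theta\rho$ and energy at most $\theta\rho^2$. Here $C_\theta$ depends only on $n,\kappa,\theta$. Unless halted, it has displacement at least $\rho$, or it ends at a point $x$ with $\operatorname{dist}(u(x),V)\ge c_k$.

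**(P$_k$)** Let $1\le k\le n$ and $0<s\le\epsilon/2$. The procedure $\mathrm{Probe}_k(V,s)$ makes at most $A_kL^{k-1}$ moves, with length at most $A_ks$ and energy at most $\theta_0s^2$. Suppose that it is not halted, and that the directions of all its moves are within $c_{k-1}/2$ of $V$. Then either it is an $s$-stride, or it stays within distance $s$ of its starting point and $\delta_k$-surrounds $V$.

It is essential that $c_k$ does not depend on $\theta$.

*Proof.* Let $c_0=1$, and let $\mathrm{Escape}_0$ make no moves. This gives (E$_0$). We continue by induction.

**(E$_{k-1}$) implies (P$_k$).** Write $c=c_{k-1}$, and set
$$m=\Big\lceil\frac{2048n^2}{\theta_0c^4}\Big\rceil,\qquad\lambda=\frac{mc^2}{16n}\ge1.$$

> **$\mathrm{Probe}_k(V,s)$.** For $i=1,\dots,m$:
> 1. Choose a unit vector $z_i\in V$ minimizing $\sum_{j<i}(u_j\cdot z)^2$.
> 2. Call $\mathrm{Escape}_{k-1}\big(V\cap z_i^\perp,\,2s,\,\theta_0/(8m)\big)$.
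> 3. Let $u_i$ be the current direction, and make a move of length $2s/\lambda$.
>
> Stop at once, even inside a call, if the distance from the starting point becomes at least $s$.

The calls have total energy at most $\theta_0s^2/2$. The moves in line 3 have total energy at most $4ms^2/\lambda^2\le\theta_0s^2/2$. In particular, each has length at most $\epsilon$. By (E$_{k-1}$), the bounds on the length and the number of moves hold for some constant $A_k\ge1$. Set $\delta_k=1/(2A_k)$.

Under the hypotheses of (P$_k$), suppose that the probe is not an $s$-stride. Then it completes all $m$ rounds at distance less than $s$ from its start. Each call has displacement less than $2s$, so
$$c^2\le\operatorname{dist}(u_i,V\cap z_i^\perp)^2=\operatorname{dist}(u_i,V)^2+(u_i\cdot z_i)^2.$$
Hence $(u_i\cdot z_i)^2\ge c^2/2$. We claim that
$$\sum_{i=1}^m(u_i\cdot z)^2\ge\lambda\qquad\text{for every unit }z\in V.\tag{6}$$

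We use a trace potential, as in [3]. Let $\bar u_i$ be the projection of $u_i$ onto $V$, and let $G_i=\lambda I+\sum_{j\le i}\bar u_j\bar u_j^\top$, acting on $V$. If (6) fails, each $z_i$ is an eigenvector of $G_{i-1}$ with eigenvalue at most $2\lambda$. The Sherman-Morrison formula then gives
$$\operatorname{tr}G_{i-1}^{-1}-\operatorname{tr}G_i^{-1}=\frac{|G_{i-1}^{-1}\bar u_i|^2}{1+\bar u_i\cdot G_{i-1}^{-1}\bar u_i}\ge\frac{c^2}{16\lambda^2}.$$
These decrements sum to at least $n/\lambda\ge\operatorname{tr}G_0^{-1}$, which is impossible. This proves (6).

Now suppose that some unit $z\in V$ has $u\cdot z>-\delta_k$ for the direction $u$ of every move. For $a\in[-\delta_k,1]$ we have $a\ge a^2-2\delta_k$. By (6), the net motion along $z$ is at least
$$\frac{2s}\lambda\cdot\lambda-2\delta_kA_ks=s.$$
This is a contradiction, so the probe $\delta_k$-surrounds $V$.

**(P$_k$) implies (E$_k$).** Choose a power $m_*$ of $q$ such that
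$$m_*^2-2>8\kappa/\delta_k+\sqrt{\kappa(m_*^3+4)},\tag{7}$$
and set
$$c_k=\min\Big\{\frac{c_{k-1}}2,\ \frac1{(m_*^3+2)A_k}\Big\}.$$
Given $\theta$, let $m_\theta$ be the least power of $q$ that is at least $\max\{m_*,2/\theta\}$.

> **$\mathrm{Escape}_k(V,\rho,\theta)$.** Set $s=\rho/m_\theta^2$ and call $\mathrm{Probe}_k(V,s)$ repeatedly. After each probe that is not an $s$-stride, halve $s$.
>
> Stop if the first $m_\theta^3$ probes are all strides. Also stop at once, even inside a call, at any point $x$ with $\operatorname{dist}(u(x),V)\ge c_k$.

Under the first stopping condition, the displacement is at least $\rho$ by Lemma 3. It remains to bound the cost.

Every move has a direction within $c_k$ of $V$, so (P$_k$) applies to every completed probe. A completed probe that is not a stride uses two directions at distance at least $2\delta_k$, at points at most $2s$ apart. By (5), its scale satisfies $s\ge\delta_k\epsilon^2/10$. Thus only $O(L)$ scales occur.

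We claim that a non-stride probe at scale $2s$ cannot be followed by $m_*^3$ strides at scale $s$. Suppose otherwise, and consider the run formed by all these probes. Let $x$ be its starting point and $\ell$ its length. Then $c_k\ell\le s$, and the energy is at most $(m_*^3+4)s^2$. By Lemma 3, the displacement is at least $(m_*^2-2)s$.

Let $w$ minimize $\psi$ over the points of this run. Put $y=\nabla f(w)-\nabla f(x)$, and let $\bar y$ be its projection onto $V$. We have $|y|\le2|w-x|\le2\ell$.

Each point $x_t$ of the first probe is within $2s$ of $x$. By Lemma 1(c), $u(x_t)\cdot(\nabla f(w)-\nabla f(x_t))\ge0$, and hence $u(x_t)\cdot y\ge-4s$. Since this probe $\delta_k$-surrounds $V$, one of its directions satisfies
$$-4s\le u\cdot y\le-\delta_k|\bar y|+c_k|y|\le-\delta_k|\bar y|+2s.$$
So $|\bar y|\le6s/\delta_k$. Also $\operatorname{dist}(w-x,V)\le c_k\ell\le s$. Strong convexity now gives
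$$\frac{|w-x|^2}\kappa\le y\cdot(w-x)\le|\bar y|\,|w-x|+|y|\,s\le\Big(\frac{6s}{\delta_k}+2s\Big)|w-x|.$$
Thus $|w-x|\le8\kappa s/\delta_k$. By (3), the run ends within $s\sqrt{\kappa(m_*^3+4)}$ of $w$. This contradicts (7) and proves the claim.

Consequently at most $m_\theta^3$ probes are started at each scale. The number of moves is $O(m_\theta^3L^k)$. Summing geometric series over the scales, the length is at most $2m_\theta A_k\rho$, and the energy is at most $2\rho^2/m_\theta\le\theta\rho^2$. ∎

### 3.4 The Step-Size Rule

*Proof of Theorem 2.* The rule works in phases $j=0,1,\dots$. Phase $j$ sets $\epsilon=2^{-j}$ and repeats $\mathrm{Probe}_n(\mathbf E,\epsilon/2)$ until a probe is halted or fails to be a stride. If $v(x)=0$ or $\nabla f(x)=0$ ever holds, then $x=x^*$, and the rule stays there. The condition on directions in (P$_n$) is vacuous, since $V=\mathbf E$.

We first show that every phase starts with $|x-x^*|\le C_1\epsilon$, where $C_1=8\kappa/\delta_n$. For $j=0$ this follows from $D\le4$. Let $x$ be the last point of phase $j$. There are two cases.

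- The phase was halted. Then $|x-x^*|\le4\kappa\epsilon$ by Lemma 1(d).
- The last probe $\delta_n$-surrounds $\mathbf E$, and its points lie within $\epsilon$ of $x$. Put $y=\nabla f(x^*)-\nabla f(x)$. By Lemma 1(a), (c) and (d), all directions of this probe satisfy $u\cdot y\ge-2\epsilon$. Hence $|y|\le2\epsilon/\delta_n$, and $|x-x^*|\le\kappa|y|\le2\kappa\epsilon/\delta_n$.

In both cases $|x-x^*|\le C_1\epsilon/2$, as required for the next phase.

By (3) with $w=x^*$, the first $m^3$ probes of a phase stay within $\epsilon\sqrt{\kappa(C_1^2+m^3)}$ of $x^*$. If they are all strides and $m$ is a power of $q$, their displacement is at least $m^2\epsilon/2$. These two facts are incompatible for a large constant $m$. So each phase has a bounded number of probes.

It follows that phase $j$ has $O((j+1)^{n-1})$ iterations, all within $O(2^{-j})$ of $x^*$. If iteration $t$ belongs to phase $j$, then
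$$t=O((j+1)^n)\qquad\text{and}\qquad h_t\le24|x_t-x^*|=O(2^{-j}).$$
Eliminating $j$ proves the theorem. ∎

## 4 Proof of Theorem 3

We return to an arbitrary norm, normalized as in Section 3.1. The other constants of Section 3 are no longer in use.

The plan is to build runs that satisfy the same inequality as a sequence of small steps, but use fewer iterations. A long step preserves this inequality if it is taken when $\|v(x)\|$ is small. We find such a moment by a cheap search over several scales.

### 4.1 Sound Runs

The *mass* of a run is the sum of its step sizes. A run of mass $\mu>0$ from $x$ to $x'$ is *sound* if
$$B(x',w)+\mu\,(\psi(x')-\psi(w))\le B(x,w)\qquad\text{for all }w\in\mathcal K.\tag{8}$$
Its *drop* is $\Delta=\psi(x)-\psi(x')$, and its *slope* is $\Delta/\mu$. Taking $w=x$ in (8) gives
$$\|x'-x\|^2\le2\kappa\mu\Delta.\tag{9}$$
In particular, drops of sound runs are nonnegative. Adding the inequalities (8) then shows that a concatenation of sound runs is sound.

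The first lemma is the familiar descent inequality for Bregman gradient steps [4, 20].

**Lemma 5.** Suppose that $\|\nabla f(x)\|_*\ge\epsilon$ with $\epsilon\in(0,1]$. A step from $x$ of size $0<\eta\le\epsilon/(20\kappa)$ is sound, and its slope is at least $\|v(x)\|^2/(2\kappa)$.

*Proof.* Let $x'=x+\eta v(x)$. By Lemma 1(c), and then (a) and (b),
$$\begin{aligned}\eta\,(\psi(x)-\psi(x'))&\ge\eta\, v(x')\cdot(\nabla f(x')-\nabla f(x))\\&\ge B(x',x)+B(x,x')-\frac{10\eta}\epsilon\|x'-x\|^2\ \ge\ B(x',x).\end{aligned}$$
Substituting in (2) gives (8). The bound on the slope is (9). ∎

**Lemma 6.** Let $\lambda\ge4\kappa$. If a sound run of mass $\mu$ and slope $\sigma$ is immediately followed by a sound run of mass $\mu/\lambda$, then the second run has slope at most $\lambda^2\sigma$.

*Proof.* Let the endpoints be $x,x',x''$, and let the drops be $\Delta,\Delta'$. Apply (8) to the first run with $w=x''$, and then use (9):
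$$\mu\Delta'\le B(x,x'')\le\|x-x'\|^2+\|x'-x''\|^2\le2\kappa\mu\Delta+\mu\Delta'/2.$$
Hence $\Delta'\le4\kappa\Delta\le\lambda\Delta$. ∎

**Lemma 7.** Consider a run of mass $\mu$ with four consecutive parts:

1. a sound run of mass $\mu/4$ from $a_0$ to $a_1$;
2. a sound run from $a_1$ to $a_2$, with drop at least $\Delta\ge0$;
3. one step from $a_2$ to $a_3$, with $e:=\frac12\|a_3-a_2\|^2\le\mu\Delta/16$;
4. a sound run of mass $\mu'\ge\mu/4$ from $a_3$ to $a_4$.

Then the whole run is sound. Moreover, parts 1–3 alone imply $B(a_3,x^*)\le B(a_0,x^*)$.

*Proof.* Applying (8) to part 4 with $w=a_2$ gives $\psi(a_4)-\psi(a_2)\le4e/\mu$. Now add (8) for parts 1, 2 and 4, and (2) for part 3:
$$\begin{aligned}B(a_4,w)+\mu\,(\psi(a_4)-\psi(w))&\le B(a_0,w)-\frac{\mu\Delta}4+(\mu-\mu')(\psi(a_4)-\psi(a_2))+e\\&\le B(a_0,w)-\frac{\mu\Delta}4+4e\ \le\ B(a_0,w).\end{aligned}$$
For the last claim, add the inequalities for parts 1–3 with $w=x^*$. Since $\psi\ge\psi(x^*)$ and $\psi(a_1)-\psi(x^*)\ge\Delta$, we get $B(a_3,x^*)\le B(a_0,x^*)-\mu\Delta/4+e$. ∎

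### 4.2 Recursive Blocks

Fix $\epsilon\in(0,1]$ and an integer $N$ with $2^{-N}\le\epsilon/(20\kappa)$. In this section, procedures are halted as soon as $\|\nabla f(x)\|_*<\epsilon$. Let $\lambda$ be the least power of two with $\lambda\ge4\kappa$, and set
$$J=\max\Big\{2,\Big\lceil\sqrt{\log_\lambda N}\Big\rceil\Big\},\qquad\chi=\lambda^{-J-2},\qquad P=4/\chi,\qquad\delta=P^{-2}.$$
Then $P\ge1024$ and $P^J\ge N$.

**Lemma 8.** For each $0\le k\le N$ there is a procedure, called a *$k$-block*, that makes at most $2\cdot2^{(1-\delta)k}$ iterations. Unless halted, it produces a sound run of mass $2^{k-N}$. Whether or not it is halted, $B(\cdot,x^*)$ never exceeds its value at the start of the block.

*Proof.* For $k\le P^2$, take $2^k$ steps of size $2^{-N}$. The claims follow from Lemma 5 and $\delta k\le1$.

For $k>P^2$ we use induction. Write $\mu=2^{k-N}$. Let $I$ be the least integer with $P^I\ge k/2$, so that $2\le I\le J$. Set
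$$d_0=2,\qquad d_i=P^i\quad(1\le i<I),\qquad d_I=k.$$
Then $d_i-d_{i-1}\ge P-2$ for $i\ge1$, and $d_i\le2Pd_{i-1}$ for $i\ge2$.

The block contains a search with $I$ stages. Stage $i$ is allotted $2^{d_i-d_{i-1}}/\lambda$ blocks of level $k-d_i$. This number is an integer, and these blocks have total mass $2^{-d_{i-1}}\mu/\lambda$. The number
$$\phi=\frac14-\chi-\sum_{i=1}^I\frac{2^{-d_{i-1}}}\lambda$$
lies in $[0,1/4)$ and is a multiple of $2^{-k}$. Write it in binary as $\phi=\sum_{d\in F}2^{-d}$, with $F\subset\{3,\dots,k\}$.

> **The $k$-block.**
> 1. Run two $(k-2)$-blocks. Let $\Delta$ be the drop of the second, and put $\sigma_i=4\lambda^{2i}\Delta/\mu$.
> 2. For $i=1,\dots,I-1$, run the blocks of stage $i$ until one of them has slope at most $\sigma_i$.
> 3. Run the blocks of stage $I$, which are single steps, until the current point satisfies $\|v(x)\|^2\le2\kappa\sigma_I$.
> 4. Take one step of size $\chi\mu$.
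> 5. Run one $(k-2)$-block, all allotted blocks not yet used, and one $(k-d)$-block for each $d\in F$.

*The search succeeds.* Stage $i$ starts immediately after a block of mass $2^{-d_{i-1}}\mu$ and slope at most $\sigma_{i-1}$. If the stage used all its blocks without success, each of them would have slope greater than $\sigma_i$. For $i=I$ this follows from Lemma 5. Their concatenation would then have slope greater than $\lambda^2\sigma_{i-1}$, contrary to Lemma 6.

*The block is sound.* Its total mass is exactly $\mu$. The step in line 4 has size at most $1$ and satisfies
$$\tfrac12\chi^2\mu^2\|v(x)\|^2\le4\kappa\chi^2\lambda^{2J}\mu\Delta\le\lambda^{-3}\mu\Delta\le\mu\Delta/16.$$
So Lemma 7 applies. Its last claim, together with the induction hypothesis, gives the bound on $B(\cdot,x^*)$.

*Counting iterations.* We count in units of $2\cdot2^{(1-\delta)k}$. A $(k-d)$-block costs at most
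$$2^{-d}+2^{-d}(2^{\delta d}-1).$$
Over all sub-blocks, the first terms sum to $1-\chi$. The remaining cost has four parts.

- The three $(k-2)$-blocks add at most $\frac34(2^{2\delta}-1)\le\frac32\delta$. By convexity, $2^{\delta d}-1\le2\delta\,2^{d/2}$, so the blocks indexed by $F$ add at most $2\delta\sum_{d\ge3}2^{-d/2}\le\frac52\delta$. The sum is at most $4\delta\le1/P$.
- Stage 1 adds at most $2^{1/P}-1\le1/P$.
- For $i\ge2$ we have $\delta d_i\le d_{i-1}/2$. These stages add at most $\sum_{i\ge2}2^{-d_{i-1}/2}\le2\cdot2^{-P/2}\le1/P$.
- The single long step costs less than $2^{-k/2}\le1/P$.

The total is at most $1-\chi+4/P=1$. ∎

### 4.3 The Step-Size Rule

*Proof of Theorem 3.* Phase $j=0,1,\dots$ sets $\epsilon=2^{-j}$ and $N=j+\lceil\log_2(20\kappa)\rceil$. It runs $4\lceil\kappa\rceil(j+1)$ blocks of level $N$, unless it is halted earlier. If $\nabla f(x)=0$ ever holds, the rule stays at $x=x^*$. Implied constants below depend only on $\kappa$ and $\theta$.

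Let $b$ be the value of $B(\cdot,x^*)$ at the end of phase $j$. By Lemma 8, every later iterate satisfies
$$h_t=B(x_t,x^*)+\nabla f(x^*)\cdot(x_t-x^*)\le b+\|\nabla f(x^*)\|_*\sqrt{2\kappa b}.\tag{10}$$
There are two cases.

- The phase was completed. An $N$-block from $x$ to $x'$ has mass $1$. So (8) and Lemma 1(d) give $(1+1/\kappa)B(x',x^*)\le B(x,x^*)$. Since $1+1/\kappa\ge2^{1/\kappa}$ and $B\le8$, we get $b\le16^{-j}$. Also $\|\nabla f(x^*)\|_*\le24$.
- The phase was halted. Lemma 1(d) and (a) give $b\le\kappa^2\epsilon^2/2$ and $\|\nabla f(x^*)\|_*\le3\kappa\epsilon$.

In both cases (10) is $O(4^{-j})$. Since $h_t\le 24D\le96$ always, every iteration $t$ in phase $j$ has $h_t=O(4^{-j})$.

For fixed $\kappa$, the parameter of phase $j$ satisfies
$$\delta=\lambda^{-2J-4}/16\ge\exp\big(-O(\sqrt{\ln N})\big)=j^{-o(1)}.$$
Phase $j$ therefore has $O\big((j+1)2^{j-\delta j}\big)=O\big(2^je^{-j^\theta}\big)$ iterations. These bounds eventually grow geometrically, so an iteration $t$ in phase $j$ satisfies $t=O(2^je^{-j^\theta})$. Thus $4^{-j}=O(t^{-2}e^{-2j^\theta})$ and $j\ge\ln t-O(1)$. The theorem follows. ∎

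## 5 Quadratic Objectives and Extensions

### 5.1 A Preset Schedule for Quadratic Objectives

For quadratic $f$, the FW iterates are gradient descent iterates for an auxiliary function. Theorem 4 follows from this observation and two known results on Euclidean spaces.

- **Interpolation [23].** Finitely many triples $(x_i,g_i,s_i)$ are points, gradients and values of a convex function with $M$-Lipschitz gradient if, for all $i,j$,
$$s_i\ge s_j+\langle g_j,x_i-x_j\rangle+\frac{|g_i-g_j|^2}{2M}.$$
- **Silver steps [1, Theorem 1.1 and Section 3].** For $Q\ge2$ and $0<\xi\le1/2$ there is a schedule of $N=O(Q^{1/\log_2(1+\sqrt2)}\log(1/\xi))$ step sizes in $(0,1]$, depending only on $Q$ and $\xi$, with the following property. For every $1$-strongly convex and $Q$-smooth function with minimizer $\hat x$, gradient descent satisfies $|x_N-\hat x|^2\le\xi|x_0-\hat x|^2$.

*Proof of Theorem 4.* Run FW with the silver schedule for $Q$ and $\xi=Q^{-4}$, followed by one step of size $1$.

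For the analysis, normalize $\beta_f=\alpha_{\mathcal K}=1$. Let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ be the inner product and norm defined by the Hessian of $f$, so that $\kappa^{-1/2}\|\cdot\|\le|\cdot|\le\|\cdot\|$. After a translation, $f(x)=\frac12|x|^2$ up to an additive constant.

If $\|\nabla f(x_t)\|_*<1/(Q-1)$ for some $t\le N$, then strong convexity gives $h_t\le\frac\kappa2\|\nabla f(x_t)\|_*^2\le2\kappa/Q^2$. Otherwise Lemma 1(b) gives
$$\langle x_i,p_j-p_i\rangle\ge\frac{|p_i-p_j|^2}{2(Q-1)}\qquad\text{for all }i,j\le N.$$
This is the interpolation condition for $g_i=-p_i$, $s_i=-\langle x_i,p_i\rangle$ and $M=Q-1$.

Add $\frac12|x|^2$ to the interpolating function. The result is $1$-strongly convex and $Q$-smooth, and its gradient at $x_i$ is $-v(x_i)$. So $x_0,\dots,x_N$ are its gradient descent iterates, and
$$|v(x_N)|\le Q|x_N-\hat x|\le\frac{|x_0-\hat x|}Q\le\frac{|v(x_0)|}Q\le\frac4Q.$$
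The last step gives $h_{N+1}\le\frac12|v(x_N)|^2\le8/Q^2$.

In both cases some iterate has error at most $8\kappa/Q^2$. For large $T$, take $Q=c\,(T/\ln T)^{\log_2(1+\sqrt2)}$ with an absolute $c>0$ small enough that $N+1\le T$, and pad the schedule with zeros. For bounded $T$, the step $\eta_0=1$ gives $h_1\le8$. ∎

### 5.2 Uniformly Convex Sets

Let $r\ge2$, and replace $\|x-y\|^2$ by $\|x-y\|^r$ in Definition 2. By Clarkson's inequality [8], this covers the $\ell_p$ balls with $p=r>2$, the subject of another question in [12]. Short steps give the rate $t^{-r/(r-1)}$ on such sets [17], and this is tight for $r\ge3$ [16].

**Corollary 1.** Over such a set, there is a step-size rule with $h_t\le C\exp(-ct^{1/n})$, where $C,c>0$ do not depend on $t$ or $x_0$.

*Proof.* Pass to a Euclidean norm and rescale so that $\beta_f=\alpha_{\mathcal K}=1$. Then $D^r/4\le D$, so again $D\le4$. Lemma 1(a), (c) and (d) are unchanged. For active $x$, the proof of (b) now gives
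$$|p(x)-p(w)|\le(4|x-w|/\epsilon)^{1/(r-1)}.$$

Sections 3.2–3.4 use (b) only through (5), to bound the scale of a non-stride probe from below. That bound becomes
$$2\delta_k\le\frac2\epsilon\Big(2s+(8s/\epsilon)^{1/(r-1)}\Big),$$
which gives $s\ge c'\epsilon^r$ for some $c'=c'(n,\kappa,r)>0$. There are still $O(L)$ scales, so the same proof yields $|x_t-x^*|=O(\exp(-ct^{1/n}))$. We omit the initial case distinction on $\nabla f(x_0)$, and use $\max_{\mathcal K}|\nabla f|$ in place of $24$ to bound $h_t$. ∎

### 5.3 Objectives That Are Not Strongly Convex

Let $f(x)=g(Ax)$, where $A$ maps $\mathbf E$ onto $\mathbb R^m$. Suppose that $g$ is smooth and strongly convex over $A\mathcal K$ in the quotient norm $\|y\|=\min\{\|x\|:Ax=y\}$. This includes the underdetermined least squares problem treated in [5, 12].

The map $A$ does not increase distances, and it sends balls onto balls of the same radius. Hence $A\mathcal K$ is $\alpha_{\mathcal K}$-strongly convex. Moreover, the points $Ax_t$ are FW iterates for $g$ over $A\mathcal K$, with the same step sizes. Given $A$, we can apply our rules to these points. Theorems 2 and 3 then hold with the parameters of $g$, and with $m$ in place of $n$. So does Theorem 4 if $g$ is quadratic.

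## 6 Conclusions and Open Problems

The $1/t^2$ barrier for FW over strongly convex sets can be removed by changing the step sizes alone. Under the assumptions of [12], the iteration count becomes polylogarithmic in each fixed dimension, and is $o(\epsilon^{-1/2})$ uniformly over all dimensions. Three questions remain.

We have not obtained a linear rate. Can the exponent $1/n$ in Theorem 2 be improved, and can the constants be made reasonable?

Theorem 3 gains less than a power of $t$. Is a dimension-free rate $t^{-2-c}$ possible for all smooth and strongly convex objectives?

For quadratic objectives, the best dimension-free exponent lies between $2\log_2(1+\sqrt2)$ and $4$. Recent work on lower bounds for preset gradient descent schedules [19] and on adaptive rules [6] may help to determine it.

## References

[1] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule. *J. ACM*, 2025. arXiv:2309.07879.

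[2] F. Bach. Duality between subgradient and conditional gradient methods. *SIAM J. Optim.*, 2015.

[3] J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[4] H. H. Bauschke, J. Bolte and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. *Math. Oper. Res.*, 2017.

[5] A. Beck and M. Teboulle. A conditional gradient method with linear rate of convergence for solving convex linear systems. *Math. Methods Oper. Res.*, 2004.

[6] Adaptive gradient descent breaks the silver rate. arXiv:2612.38130, 2026.

[7] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*, 1993.

[8] J. A. Clarkson. Uniformly convex spaces. *Trans. Amer. Math. Soc.*, 1936.

[9] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.*, 2015.

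[10] D. Davis, D. Drusvyatskiy and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. Preprint, 2024.

[11] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.

[12] D. Garber and E. Hazan. Faster rates for the Frank-Wolfe method over strongly-convex sets. *ICML*, 2015. arXiv:1406.1305.

[13] B. Grimmer and N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608v3, 2026.

[14] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[15] J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato and S. Pokutta. Lower bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378, 2026.

[16] J. Halbey, C. Roux and S. Pokutta. Curvature-dependent lower bounds for Frank-Wolfe. arXiv:2605.10595, 2026.

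[17] T. Kerdreux, A. d'Aspremont and S. Pokutta. Projection-free optimization on uniformly convex sets. *AISTATS*, 2021.

[18] E. S. Levitin and B. T. Polyak. Constrained minimization methods. *USSR Comput. Math. Math. Phys.*, 1966.

[19] K. Liu and Y. Ye. Silver rate is (almost) optimal for gradient descent: The strongly convex case. arXiv:2609.26873, 2026.

[20] H. Lu, R. M. Freund and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 2018.

[21] P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata*, 1991.

[22] S. Pokutta. The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902, 2026.

[23] A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

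[24] E. Wirth, T. Kerdreux and S. Pokutta. Acceleration of Frank-Wolfe algorithms with open-loop step-sizes. *AISTATS*, 2023.

## Appendix A: Proof of Lemma 1

**(a)** Suppose first that $\mathcal K$ contains the ball of radius $\|x-w\|$ around $w$. For $\|z\|=\|x-w\|$,
$$(\nabla f(w)-\nabla f(x))\cdot z=B(w+z,x)-B(w+z,w)-B(w,x)\le2\|x-w\|^2.$$
This proves the claim for such pairs. Subdividing segments extends it to all interior points. The gradient of a differentiable convex function is continuous, so the claim extends to $\mathcal K$.

**(b)** Let $z$ be a unit vector with $\nabla f(x)\cdot z=-\|\nabla f(x)\|_*$. The point
$$p(x)+\gamma(w-p(x))+\tfrac12\gamma(1-\gamma)\|w-p(x)\|^2z$$
is feasible. Compare it with $p(x)$ in the linear problem, divide by $\gamma$, and let $\gamma\to0$. This gives the first inequality.

Apply it with $p(w)$ in place of $w$, and add $\nabla f(w)\cdot(p(x)-p(w))\ge0$. Using (a),
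$$\tfrac\epsilon2\|p(w)-p(x)\|^2\le(\nabla f(x)-\nabla f(w))\cdot(p(w)-p(x))\le2\|x-w\|\,\|p(w)-p(x)\|.$$
Hence $\|v(x)-v(w)\|\le(1+4/\epsilon)\|x-w\|\le5\|x-w\|/\epsilon$.

**(c)** By the optimality of $p(w)$,
$$\psi(w)\ge-f(w)-\nabla f(w)\cdot(p(x)-w)=B(x,w)-f(x)-\nabla f(w)\cdot v(x).$$
Substitute $-f(x)=\psi(x)+\nabla f(x)\cdot v(x)$.

**(d)** First-order optimality gives $\psi(x^*)=-f(x^*)$. By the optimality of $p(x)$,
$$\psi(x)\ge-f(x)-\nabla f(x)\cdot(x^*-x)=\psi(x^*)+B(x^*,x).$$
Next,
$$\|x-x^*\|^2/\kappa\le(\nabla f(x)-\nabla f(x^*))\cdot(x-x^*)\le\|\nabla f(x)\|_*\|x-x^*\|.$$
Finally, (c) with $w=x^*$ and (a) give $\|x-x^*\|^2/(2\kappa)\le2\|v(x)\|\,\|x-x^*\|$. ∎

## Appendix B: Proof of Lemma 2

We use induction on $n$. The case $n=0$ is trivial. For $n\ge1$, choose $S\ge2$ so large that
$$A(n-1,2\Gamma,\tau/2)\,(4S\Gamma^2)^{1+\tau/2}\le S^{1+\tau},$$
and put $\zeta=1/(4S\Gamma^2)$. Implied constants below depend only on $n,\Gamma,\tau$.

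Write $Y_j=\operatorname{conv}\{y_j,\dots,y_M\}$. For $i<j$, separating $y_i$ from $Y_j$ gives a unit vector $a_{ij}$ with
$$a_{ij}\cdot(y-y_i)\ge|y_i-y_j|/\Gamma\qquad\text{for all }y\in Y_j.\tag{11}$$

For $0<s\le2R$, split the sequence into consecutive *$s$-groups*. A group that starts at index $i$ ends just before the first $j>i$ with $|y_j-y_i|\ge s$. Call $y_i$ its *leader*. By (11), distinct leaders are at least $s/\Gamma$ apart.

Let $N(s)$ be the number of $s$-groups. Then $N(2R)=1$, and $N(s)=M+1$ for $s\le1$. We will show that
$$N(s/S)\le S^{1+\tau}N(s)+O(R/s).\tag{12}$$

Consider an $s$-group other than the last, with indices $i,\dots,j-1$. The set
$$\mathcal A=\{a:\ |a|\le1,\ \ a\cdot(y-y_i)\ge-s\text{ for all }y\in Y_j\}$$
is convex and contains $0$. Call the group *flat* if there is a unit vector $z$ with $|a\cdot z|\le\zeta$ for all $a\in\mathcal A$.

*Groups that are not flat.* In this case we can choose $n$ vectors in $\mathcal A$, each at distance more than $\zeta$ from the span of the preceding ones. So $\mathcal A$ has volume at least $\zeta^n/n!$. Every $b\in a_{ij}+\mathcal A/(2\Gamma)$ satisfies $|b|\le2$ and
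$$\min_{y\in Y_j}b\cdot y\ \ge\ b\cdot y_i+\frac s{2\Gamma}\ \ge\ \min_{y\in Y_i}b\cdot y+\frac s{2\Gamma}.$$
Consider the mean-width potential
$$\Phi_l=\int_{|b|\le2}\min_{y\in Y_l}b\cdot(y-y_M)\,db.$$
It is nondecreasing in $l$, and its total increase is $O(R)$. Across the present group it increases by $\Omega(s)$.

Hence there are $O(R/s)$ such groups, even if we count the last group among them. By a volume bound, each contains $O(1)$ leaders of $(s/S)$-groups.

*Flat groups.* Let $\Pi$ be the orthogonal projection onto $z^\perp$. Consider the subsequence of leaders of $(s/S)$-groups that lie in the present group. Take two of them, with indices $i'<j'$. Since $Y_j\subset Y_{j'}$ and $|y_{i'}-y_i|<s$, inequality (11) shows that $a_{i'j'}\in\mathcal A$.

Let $y$ be in the convex hull of the subsequence from index $j'$ onwards. Then $|y-y_{i'}|\le2s$, so
$$|\Pi(y-y_{i'})|\ge a_{i'j'}\cdot(y-y_{i'})-2\zeta s\ge\frac{|y_{i'}-y_{j'}|}\Gamma-2\zeta s\ge\frac{|y_{i'}-y_{j'}|}{2\Gamma}.$$
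The last inequality uses $|y_{i'}-y_{j'}|\ge s/(S\Gamma)$.

Thus the projected subsequence is $2\Gamma$-retreating in dimension $n-1$, with pairwise distances in $[s/(2S\Gamma^2),\,2s]$. By the induction hypothesis and the choice of $S$, it has at most $S^{1+\tau}$ terms. This proves (12).

Finally, put $N_m=N(2R/S^m)$. Then $N_0=1$ and $N_{m+1}\le S^{1+\tau}N_m+O(S^m)$, so $N_m=O(S^{(1+\tau)m})$. Taking the least $m$ with $S^m\ge2R$ gives $M+1=O(R^{1+\tau})$. ∎
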